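# When Does Sound Value Iteration Stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sound value iteration (SVI) derives both a lower and an upper bound on reachability values from one pair of step-bounded probabilities per state. Azeem, Křetínský and Weininger extended it from Markov decision processes (MDP) to stochastic games. We ask on which inputs it stops, and when, assuming exact arithmetic. Suppose that ties are broken towards the smaller staying probability. On MDP, SVI then stops for every precision exactly when the Bellman equations have a unique solution. On games, termination is undecidable, even if the solution is unique and the only end component has two states. Without end components SVI always stops, but its number of iterations is EXPTIME-hard to approximate within some exponential factor. The extension of SVI by best exits and delay actions was stated to be correct and terminating on all games. We show that it can return a wrong value, and that its termination is undecidable even without end components. Finally, we give a variant with two pairs per state that is correct and terminates on every game.

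## 1. Introduction

**Value iteration with guarantees** encloses the values of an MDP or stochastic game (SG) in shrinking intervals. Bounded value iteration (BVI) [BCC+14, HM18] applies the Bellman operator to a lower and an upper bound separately. The two sequences converge to the least and the greatest fixpoint, so BVI reaches every precision exactly when these coincide. End components (ECs) can separate the fixpoints. In games this is remedied by *deflating* [KKKW18] or by widest paths [PTHH20].

Sound value iteration [QK18] instead computes the probabilities of reaching the target within $k$ steps and of staying undecided for $k$ steps, and extrapolates by a geometric series. In its extension to games [AKW24], Maximizer chooses actions by the upper estimate and Minimizer by the lower one. Each choice, however, determines *both* estimates of the state.

For instance, let a Maximizer state and a Minimizer state each have two actions: move to the other state, or toss a fair coin between target and sink. BVI finds the value $1/2$ in two iterations, without any treatment of ECs. In SVI, Maximizer hopes for $1$ and Minimizer hopes for $0$, so both pass forever.

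Uniqueness of the fixpoint therefore does not characterize the termination of SVI. **We ask what does, and show that no decidable condition can.**

**Our contribution.** The results concern exact arithmetic. The hardness results hold for every fixed rational precision $0<\varepsilon\le 1/4$ and on fixed game graphs, with only the probabilities varying.

- With ties broken towards the smaller staying probability, uniqueness of the fixpoint is the right criterion for MDP (Theorem 3.2). For games, termination is undecidable, even when BVI stops within $\lceil\log_2(1/\varepsilon)\rceil+4$ iterations (Theorem 4.5).
- On games without ECs, and for any tie-breaking, the number of iterations is EXPTIME-hard to approximate within some exponential factor. BVI satisfies the same bound on these instances (Theorem 4.5).
- The algorithm for games with ECs specified in [AKW24, Section 4] can return a wrong value, and its termination is undecidable (Section 5). This refutes both assertions of the main theorem of that section. The theorem of [AKW24] for the basic algorithm on games without ECs is unaffected.
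- With a separate pair of numbers for each bound, SVI can be combined with deflating. The result terminates on all games and needs no EC decomposition. Its intervals lie inside those of BVI with simultaneous deflating (Theorem 6.3).

**Related work.** The closest hardness result is due to Balaji et al. [BKN+19]. They simulate straight-line programs by value iteration, and show that finding optimal actions for a horizon given in binary is EXPTIME-complete. Varonka and Watanabe [VW25] study whether Bellman iterates hit a given vector exactly. Our simulation in Section 4.1 is in the same spirit. It uses the stack encoding of Siegelmann and Sontag [SS95] and the representation of a signed number by two states, as in [AAOW15].

Such simulations run in exponentially small deviations, which the nonexpansive Bellman operator cannot enlarge. Our new step is to show that SVI turns the sign of such a deviation into a change of constant size, which then decides termination. In effect, SVI performs backward induction in a non-zero-sum game, where value iteration is known to be able to cycle [ZGL05]. The hardness belongs to the algorithm alone: game values can now be approximated in polynomial time, even for concurrent games [ACIT26].

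Section 2 fixes the algorithms. Sections 3 and 4 treat one and two players, Section 5 treats best exits and delays, and Section 6 gives the repaired algorithm.

## 2. Preliminaries

An SG has a finite set of states, each owned by Maximizer or Minimizer. Every action $a$ of a state $s$ has a rational distribution $\delta(s,a)$ with support $\mathsf{Post}(s,a)$. In an MDP, one player owns all states.

There is an absorbing target $\mathsf f$ and an absorbing sink $\mathsf z$. The other states form the set $S^?$, and each of them has a path to $\mathsf f$. An *EC* is a nonempty set $T\subseteq S^?$ in which every state has an action with all successors in $T$, and which is strongly connected by such actions. If a subset of $S^?$ contains no EC, the probability of remaining in it for $k$ steps tends to $0$, uniformly over all strategies.

### 2.1 Value iteration and bounded value iteration

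A *vector* $f$ maps states to $[0,1]$, with $f(\mathsf f)=1$ and $f(\mathsf z)=0$. We write $f(s,a)=\sum_t\delta(s,a,t)f(t)$, and $\hat x$ for the vector equal to $x$ on $S^?$. The Bellman operator $\mathcal B$ takes the maximum of $f(s,a)$ at Maximizer states and the minimum at Minimizer states. The reachability value $V$ is its least fixpoint, and also the least vector with $\mathcal Bf\le f$.

BVI computes $L_k=\mathcal B^k\hat0$ and $U_k=\mathcal B^k\hat1$. It stops once $U_k-L_k<2\varepsilon$ in every state.

### 2.2 Sound value iteration

We recall Algorithm 1 of [AKW24]. Each state carries a *line*
$$\ell^k_s(x)=\mathsf{reach}^k_s+\mathsf{stay}^k_s\cdot x .$$
Initially this is $x$ on $S^?$. It is always $1$ at $\mathsf f$ and $0$ at $\mathsf z$. The line of an action is the average of its successors' lines. Two global bounds start at $l=0$ and $u=1$. Iteration $k$ has four steps.

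1. Each Maximizer state adopts the line of an action that is largest at $u$. Each Minimizer state adopts one that is smallest at $l$. All actions are evaluated on the lines $\ell^{k-1}$.
2. For every rejected action of smaller slope than the chosen one, the crossing point of the two lines is recorded. The *decision value* $d_u$ is the largest point recorded so far at a Maximizer state, and $d_l$ is the smallest at a Minimizer state. Initially they are $-\infty$ and $+\infty$.
3. If all slopes are below $1$, put $\rho_s=\mathsf{reach}^k_s/(1-\mathsf{stay}^k_s)$ and update
$$u\gets\min\bigl(u,\max(d_u,\max_{s\in S^?}\rho_s)\bigr),\qquad l\gets\max\bigl(l,\min(d_l,\min_{s\in S^?}\rho_s)\bigr).$$
4. If $\mathsf{stay}^k_s\,(u-l)<2\varepsilon$ for all $s$, stop and return $\ell_s^k((l+u)/2)$.

Step 1 leaves ties open. The *least-stay rule* picks a tied action of smallest slope. It is the natural rule, since any other choice puts a decision value at the current bound and freezes that bound forever. Some convention is needed: under the opposite rule, all states of an EC keep the line $x$ forever.

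We write $I_k(s)=[\mathsf{reach}^k_s,\ \mathsf{reach}^k_s+\mathsf{stay}^k_s]$, and extend this to actions and distributions by averaging. While $(l,u)=(0,1)$, Maximizer copies the interval with the highest right end, and Minimizer the one with the lowest left end. Step 3 immediately gives the following.

**Observation 2.1.** If some state of $S^?$ has right end $1$ in every iteration, then $u=1$ throughout. As long as some state of $S^?$ has had left end $0$ in every iteration, $l=0$.

## 3. Sound value iteration with one player

First, SVI cannot distinguish between fixpoints. This is the soundness argument of [QK18, AKW24], applied to an arbitrary fixpoint.

**Lemma 3.1.** In any SG, let $W$ be a fixpoint of $\mathcal B$. After iteration $k$, every $s\in S^?$ satisfies $l\le W(s)\le u$ and $\ell^k_s(l)\le W(s)\le\ell^k_s(u)$.

*Proof.* We prove the upper bounds by induction on $k$. The lower bounds are symmetric.

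Let $w=\max_{S^?}W$, and consider iteration $k$ just before step 3. By induction $w\le u$. Also $d_u\le u$: Maximizer's crossing points are at most $u$ when recorded, and step 3 never moves $u$ below $d_u$.

For $x\in[\max(w,d_u),u]$, all choices that Maximizer has made so far are optimal at $x$. Induction on $j$ gives $W(s)\le\ell^j_s(x)$ for $j\le k$. At Minimizer states, this uses only that $W(s)\le W(s,a)$ for every action $a$.

If $w\ge d_u$, take $x=w$ and a state with $W(s)=w$. This gives $w\le\rho_s$ whenever step 3 applies. Hence the new $u$ is at least $\max(w,d_u)$ in all cases, which proves both claims. ∎

**Theorem 3.2.** On an MDP, SVI with the least-stay rule stops for every $\varepsilon>0$ if and only if $\mathcal B$ has a unique fixpoint.

*Proof.* If SVI stops, any two fixpoints differ by less than $2\varepsilon$, by Lemma 3.1.

Conversely, let the fixpoint be unique. We show that $\mathsf{stay}^k\to0$, which is clear if there is no EC. So suppose there is one, and let all states belong to Maximizer. The other case follows by exchanging $\mathsf f$ with $\mathsf z$ and $x$ with $1-x$.

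The greatest fixpoint equals $1$ on every EC. Hence $Y=\{s\in S^?:V(s)=1\}$ contains all ECs, and $u=1$ throughout by Lemma 3.1. An optimal memoryless strategy $\sigma$ keeps the play from $Y$ inside $Y\cup\{\mathsf f\}$ and reaches $\mathsf f$ almost surely.

For $s\in Y$, Lemma 3.1 shows that the action $\sigma(s)$ has upper estimate $1$, so it is among the best actions. The least-stay rule gives
$$\mathsf{stay}^{k+1}_s\le\sum_t\delta(s,\sigma(s),t)\,\mathsf{stay}^k_t .$$
Thus $\mathsf{stay}^k\to0$ on $Y$.

The set $S^?\setminus Y$ contains no EC, so the probability of remaining there for $j$ steps is at most some $\eta_j$, with $\eta_j\to0$. Unfolding $j$ iterations gives
$$\mathsf{stay}^k_s\le\eta_j+\max\{\mathsf{stay}^i_t:t\in Y,\ k-j\le i\le k\}.$$
Let $k\to\infty$ and then $j\to\infty$. ∎

For MDP, the criterion can be checked in polynomial time by linear programming.

## 4. Sound value iteration with two players

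We first build a rapidly converging game whose iterates encode a computation. We then attach four states that make SVI wait for this computation to halt.

### 4.1 Encoding a computation

**Definition 4.1.** A *system* has variables $0,\dots,n$ with values $w_k(i)$ at times $k\ge1$. Initially $w_1=(1,0,\dots,0)$. Variable $0$ is zero at all later times. For $i\ge1$, the value $w_{k+1}(i)$ is the maximum of one or two fixed rational linear forms in $w_k$. A further linear form gives the *output* $\mathrm{out}_k$.

The system has *switching time* $T\in\{4,5,\dots\}\cup\{\infty\}$ if $\mathrm{out}_k<0$ for $1\le k<T$ and, when $T$ is finite, $\mathrm{out}_T,\mathrm{out}_{T+1}>0$. It is *persistent* if $\mathrm{out}_k>0$ for all $k\ge T$.

We simulate machines with two binary stacks, each padded below with infinitely many zeros. A step reads the control state and both top bits. It changes the control state, and pushes onto, pops or keeps each stack. The halting state is not initial and loops without effect. These machines simulate Turing machines with constant overhead.

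**Lemma 4.2.** Given a machine and an input, one can construct a persistent system with switching time $4t+3$, where $t\le\infty$ is the halting time. For a fixed machine, the input affects one coefficient only. This coefficient lies in $(0,1]$ and has bit length linear in the input.

*Proof.* Encode a stack $a_1a_2\dots$ by $v=\sum_i2a_i3^{-i}$. The input, with a marker to make $v>0$, is placed on the first stack. A configuration consists of the two stack values, an indicator $b_j$ for each control state, and a variable $g=1$. Writing $y^+=\max(y,0)$, we compute one step in four layers.

1. For each stack, compute $(3v-g)^+$ and $(3v-2g)^+$. Their difference $a$ is the top bit.
2. For each triple $\tau$ of a control state $j$ and two bits, compute its indicator $\chi_\tau=(b_j+\tilde a_1+\tilde a_2-2g)^+$. Here $\tilde a$ is $a$ if $\tau$ requires the bit $1$, and $g-a$ otherwise.
3. Under $\tau$, each coordinate of the next configuration is a linear form $\varphi_\tau$. It is one of $0$, $g$, $v$, $v/3$, $(v+2g)/3$, $3v$ and $3v-2g$. Its value is always at most $3$, and lies in $[0,1]$ if $\tau$ applies. Compute $(\varphi_\tau-3(g-\chi_\tau))^+$, which equals $\chi_\tau\varphi_\tau$.
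4. Sum over $\tau$ to obtain the next configuration.

Each layer has its own variables and copies whatever later layers need. Layer 1 reads layer 4. To the rules of layer 4, add the initial configuration multiplied by $w(0)$. All layers map zero to zero. Hence layer 4 holds the configuration after $j$ steps at time $4j+2$, and is zero at other times.

Finally, add variables with the rules $H\gets H+b_{\rm halt}$ (reading layer 4) and $E\gets E+w(0)$. Take $2H-E-w(0)$ as the output. It equals $-1$ before time $4t+3$ and is at least $1$ from then on. ∎

**The signal game.** Given a system, choose a rational $K\ge1$ strictly larger than the $\ell_1$-norms of the forms in its rules. The game has states $o$, $y^\pm$, and $i^\pm$ for each variable $i$. The states $i^+$ belong to Maximizer, and all others to Minimizer. Its actions are as follows.

| State | to $\mathsf f$ | to $\mathsf z$ | remaining probability $1/2$ |
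|---|---|---|---|
| $o$ | $\frac14$ | $\frac14$ | to $o$ |
| $y^\pm$ | $\frac14\pm\frac18$ | $\frac14\mp\frac18$ | to $o$ |
| $0^\pm$ | $\frac14\pm\frac1{16}$ | $\frac14\mp\frac1{16}$ | to $y^\mp$ |
| $i^\pm$ for $i\ge1$, one action per form $\sum_ja_jw(j)$ in the rule of $i$ | $\frac14$ | $\frac14$ | $\frac{\lvert a_j\rvert}{2K}$ to $j^{\pm\operatorname{sgn}a_j}$, the rest to $o$ |

If the output form is $\sum_j a_jw(j)$, let $\mu$ be the distribution giving $j^{\operatorname{sgn}a_j}$ a probability proportional to $|a_j|$. Put $m_k=(1-2^{-k})/2$.

**Lemma 4.3.** In the signal game, for any global bounds and any tie-breaking, $I_k(s)=[L_k(s),U_k(s)]$ for all $s\in S^?$. These intervals have length $2^{-k}$, and their right ends decrease with $k$. Moreover,
$$I_k(\mu)=[\,m_k+e_k,\ m_k+e_k+2^{-k}\,],\qquad |e_k|\le2^{-k-3},$$
where $e_0=0$, and $e_k$ has the sign of $\mathrm{out}_k$ for $k\ge1$.

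*Proof.* Every action ends the play with probability $1/2$, so all slopes are $2^{-k}$. Both players therefore compare actions by $\mathsf{reach}$ alone, and the intervals are those of BVI.

Since $m_{k+1}=\frac14+\frac12m_k$, we have $\mathsf{reach}^k_o=m_k$, and $\mathsf{reach}^k_{y^\pm}=m_k\pm\frac18$ for $k\ge1$. Thus $\mathsf{reach}^k_{0^\pm}$ is $m_1\pm\frac1{16}$ for $k=1$, and $m_k$ afterwards. Induction now gives
$$\mathsf{reach}^k_{i^\pm}=m_k\pm\frac{w_k(i)}{16\,(2K)^{k-1}}\qquad(k\ge1),$$
because $i^+$ maximizes the forms of its rule and $i^-$ minimizes their negatives. As $\|w_k\|_\infty\le K^{k-1}$, the last term has absolute value at most $2^{-k-3}$. Averaging over $\mu$ gives the stated formula.

The right ends at $o$ and $i^\pm$ lie in $\frac12+[\frac38,\frac58]\cdot2^{-k}$, so they decrease. At $y^\pm$ they are first $1$ and then $\frac12+2^{-k-1}\pm\frac18$, which also decrease. ∎

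### 4.2 Making the algorithm wait

For $\lambda\in[0,\frac14]$, the game $\mathcal G_\lambda$ consists of the signal game and four further states.

| State | Owner | Actions |
|---|---|---|
| $r$ | Minimizer | $\frac12\mathsf f+\frac12r$ |
| $c$ | Minimizer | $\alpha$: $\mu$; or $\beta$: $\frac12r+\frac12q$ |
| $p$ | Maximizer | move to $c$; or move to $q$ |
| $q$ | Minimizer | *back*: $(1-\lambda)p+\lambda\mathsf z$; or *exit*: $\frac14\mathsf f+\frac34\mathsf z$ |

For $\lambda=0$, the only EC is $\{p,q\}$. For $\lambda>0$, there is none.

Intuitively, $p$ and $q$ pass a wide interval back and forth, as in the introduction. Meanwhile, the left ends of $\alpha$ and $\beta$ differ only by $e_k$, but their right ends differ by a constant. When $e_k$ becomes positive, the right end at $c$ jumps up. This draws Maximizer out of the cycle.

**Lemma 4.4.** Let the system have switching time $T$, let $0<\varepsilon\le\frac14$, and put $b=\lceil\log_2(1/\varepsilon)\rceil$. Run SVI on $\mathcal G_\lambda$, with the least-stay rule if $\lambda=0$ and with any tie-breaking otherwise. Let $N\le\infty$ be its number of iterations.

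1. $N\ge\min(T,1/(2\lambda))$, where $1/0=\infty$.
2. If $T<\infty$ and $\lambda(T+1)\le\frac12$, then $N\le\max(T+5,\,b+2)$.
3. BVI stops within $b+4$ iterations. In particular, $\mathcal B$ has a unique fixpoint.

*Proof.* We have $I_k(r)=[2m_k,1]$, so $u=1$ throughout by Observation 2.1. Also $l=0$ as long as the left end at $q$ has stayed $0$. Put $h_k=(1-\lambda)^{\lfloor k/2\rfloor}$.

**Waiting.** We claim that if $2\le k\le T+1$ and $\lambda k\le\frac12$, then
$$I_k(p)=[0,h_{k-1}],\qquad I_k(q)=[0,h_k].\tag{4.1}$$
In this range $h_k\ge1-\lambda k/2\ge\frac34$.

The first iteration gives $I_1(c)=I_1(p)=[0,1]$ and $I_1(q)=[0,1-\lambda]$. This implies (4.1) for $k=2$.

Suppose (4.1) holds up to some $k\le T$. In iteration $k$, the actions $\alpha$ and $\beta$ have left ends $m_{k-1}+e_{k-1}$ and $m_{k-1}$. As $e_{k-1}<0$, state $c$ chooses $\alpha$. The right end of $I_k(c)$ is then below $\frac12+2^{-k}\le h_k$. So in iteration $k+1$, state $p$ moves to $q$. State $q$ chooses *back*, whose left end is $0$. This proves (4.1).

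While (4.1) holds, $\mathsf{stay}^k_q(u-l)\ge\frac34>2\varepsilon$. The algorithm does not stop at $k=1$ either. This proves (1).

**Release.** Under the assumptions of (2), equation (4.1) holds up to $T+1$, and hence also $I_{T+2}(q)=[0,h_{T+2}]$. For $j\in\{T,T+1\}$ we have $e_j>0$, so $c$ chooses $\beta$ in iteration $j+1$:
$$I_{j+1}(c)=[\,m_j,\ (1+h_j)/2\,].$$
In iteration $j+2$, state $p$ compares this with $[0,h_{j+1}]$. If $\lambda>0$, the right end at $c$ is strictly higher. If $\lambda=0$, the right ends tie and the interval at $c$ is shorter. Thus $p$ moves to $c$ in iterations $T+2$ and $T+3$.

For $k\ge5$, we have $\mathsf{reach}^k_c\ge\frac12-2^{1-k}\ge\frac7{16}$, whichever action $c$ takes. Suppose $k\ge T+3$ and $p$ moved to $c$ in iteration $k-1$. In iteration $k$, the lower estimate of *back* is at least $\frac34\cdot\frac7{16}>\frac14$, for any $l\ge0$. Therefore $q$ exits, and $I_k(q)=[\frac14,\frac14]$. Consequently $p$ moves to $c$ in iteration $k+1$.

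By induction, $p$ moves to $c$ in all iterations from $T+2$ on, and $q$ exits from $T+3$ on. For $k\ge T+5$, all slopes are then at most $2^{2-k}$. This proves (2).

**BVI.** For $k\ge1$, we have $U_k(q)\le\frac14$, and both bounds at $c$ are within $2^{1-k}$ of $\frac12$ by Lemma 4.3. For $k\ge2$, both bounds at $p$ are therefore within $2^{2-k}$ of $\frac12$. For $k\ge6$, this gives $L_{k-1}(p)\ge\frac38$ and so $L_k(q)=\frac14$. Hence $U_k-L_k\le2^{3-k}$ for $k\ge6$. Since $b\ge2$, this proves (3). ∎

### 4.3 Undecidability and hardness

Write $|\mathcal G|$ for the bit length of a game.

**Theorem 4.5.** Fix a rational $\varepsilon\in(0,\frac14]$.

1. It is undecidable whether SVI with the least-stay rule stops on a given SG. This holds for a fixed game graph whose only EC has two states.
2. There is $\kappa>0$ such that, for any tie-breaking, approximating the number of iterations of SVI within a factor $2^{\kappa|\mathcal G|}$ is EXPTIME-hard. This holds for a fixed game graph without ECs.

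Both statements hold even for instances on which BVI stops within $\lceil\log_2(1/\varepsilon)\rceil+4$ iterations.

*Proof.* For (1), apply Lemma 4.2 to a universal machine and form $\mathcal G_0$. Neither $K$ nor the graph needs to depend on the input. By Lemma 4.4, SVI stops if and only if the machine halts.

For (2), padding provides an EXPTIME-complete language decidable in time $2^{O(n)}$. Fix a machine and an integer $a\ge1$ such that the machine halts within $2^{an}$ steps on members of length $n$, and runs forever on non-members. Form $\mathcal G_\lambda$ with $\lambda=2^{-4an}$. Its bit length is $O(n)$.

For large $n$, Lemma 4.4 gives $N\le2^{an+3}$ on members and $N\ge2^{4an-1}$ on non-members. An approximation within a factor $2^{an}$ distinguishes these cases. The final assertion is Lemma 4.4(3). ∎

By (1), no computable function of $|\mathcal G|$ bounds the length of the terminating runs. By (2) and the time hierarchy theorem, no polynomial-time algorithm gives even an estimate within the stated exponential factor on games without ECs.

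Termination remains hard with very few choices. The *Positivity Problem* asks whether all terms of an integer linear recurrence sequence are nonnegative; see [OW14] for the obstacles to deciding it.

**Corollary 4.6.** The Positivity Problem reduces to non-termination of SVI with the least-stay rule, on games in which only three states have more than one action.

*Proof.* Given $(a_j)_{j\ge0}$, set $\mathrm{out}_1=\mathrm{out}_2=\mathrm{out}_3=-1$ and $\mathrm{out}_{2j+4}=\mathrm{out}_{2j+5}=-(2a_j+1)$. This is again a linear recurrence sequence, so it is the output of a system with one form per rule. Its switching time is infinite exactly when all $a_j\ge0$. In $\mathcal G_0$, only $c$, $p$ and $q$ have a choice. Apply Lemma 4.4. ∎

## 5. Best exits and delay actions

To handle ECs, [AKW24, Section 4] changes SVI in three ways. We call the result *extended SVI*.

- In each maximal EC, the exiting Maximizer actions with the highest upper estimate are imposed on their states. The construction is repeated on the ECs that remain after removing these states.
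- Any Maximizer state whose upper estimate would increase keeps its old line instead. This is the *delay* action.
- The global bounds are not updated in an iteration with a delay.

### 5.1 Why best exits are not sound

An exit that is best at the current $u$ need not be best at a smaller $u$. Decision values do not prevent this, since they compare only actions of the same state.

**Example 5.1.** Take two Maximizer states $s_0,s_1$, each with an action leading to the other. In addition, $s_0$ has the exit $0.8\,s_0+0.1\,\mathsf f+0.1\,\mathsf z$, and $s_1$ has the exit $0.6\,\mathsf f+0.4\,\mathsf z$. Both states have value $0.6$.

With $u=1$, the exit of $s_0$ has upper estimates $0.9$, $0.82$ and $0.756$ in the first three iterations. It is thus the best exit, $s_1$ moves to $s_0$, and no state delays. Up to the first update of the bounds,
$$\ell^k_{s_0}(x)=\tfrac12+0.8^k\,(x-\tfrac12),\qquad \ell^k_{s_1}(x)=\tfrac12+0.8^{k-1}(x-\tfrac12).$$
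That update occurs at $k=2$, or at $k=3$ if its guard is evaluated on the previous iterate. In either case both ratios $\rho_s$ are $\frac12$, and the decision value at $s_1$ is $\frac12+0.1/0.8^{k-1}$. So $u$ becomes this decision value and $l$ becomes $\frac12$.

The resulting estimates are $[0.5,0.58]$ at $s_0$ and $[0.5,0.6]$ at $s_1$. The first excludes the value. For $\varepsilon=0.055$, the algorithm stops and returns $0.54$ at $s_0$, with error $0.06>\varepsilon$.

### 5.2 Why delays do not ensure termination

The termination proof in [AKW24] uses a lemma asserting that upper estimates never increase. This fails at Minimizer states, which choose by the lower estimate. A Maximizer predecessor can then delay forever.

**Theorem 5.2.** Fix a rational $\varepsilon\in(0,\frac14]$ and any tie-breaking. It is undecidable whether extended SVI stops on a given SG, even for a fixed game graph without ECs.

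*Proof.* Take the signal game of the persistent system that Lemma 4.2 gives for a universal machine. Add the following states.

| State | Owner | Actions |
|---|---|---|
| $r$ | Minimizer | $\frac12\mathsf f+\frac12r$ |
| $r'$ | Minimizer | move to $\mathsf f$ |
| $c$ | Minimizer | $\alpha$: $\frac12\mathsf f+\frac12\mu$; or $\beta$: $\frac12r'+\frac14r+\frac14\mathsf z$ |
| $p$ | Maximizer | move to $c$ |

There is no EC, so no exit is imposed. State $r$ keeps $u=1$. By Lemma 4.3, no state of the signal game ever delays, so that lemma still describes its intervals.

Initially $I_0(\alpha)=[\frac12,1]$ and $I_0(\beta)=[0,\frac34]$. Hence $I_1(c)=I_2(p)=[0,\frac34]$. For $k\ge1$,
$$I_k(\alpha)=\Bigl[\tfrac{1+m_k+e_k}{2},\ \tfrac34+2^{-k-2}+\tfrac{e_k}{2}\Bigr],\qquad I_k(\beta)=\Bigl[\tfrac{1+m_k}{2},\ \tfrac34\Bigr].$$
The right end of $\alpha$ always exceeds $\frac34$. From iteration 3 on, $p$ therefore delays if $c$ has just chosen $\alpha$, and copies the interval of $c$ otherwise.

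Suppose the machine does not halt. Then $e_k<0$ for all $k\ge1$. By induction, $l=0$, state $c$ keeps choosing $\alpha$, and $I_k(p)=[0,\frac34]$ for all $k\ge2$. The algorithm never stops.

Suppose it halts. For every $k\ge T$, action $\beta$ has both a smaller $\mathsf{reach}$ and a smaller $\mathsf{stay}$ than $\alpha$. It is chosen whatever $l$ is. So $p$ no longer delays, all slopes tend to $0$, and the algorithm stops. ∎

## 6. Our solution: separating the two bounds

Both reductions use a choice made for one bound to disturb the other. The obstacle to deflating identified in [AKW24] has the same source: a line copied from an exit may be valid for the upper bound but not for the lower one. We therefore keep two lines per state. We also record decision values when comparing exits, which addresses Example 5.1.

### 6.1 Deflating all end components at once

Call $T\subseteq S^?$ *closed* if every Minimizer state in $T$ has an action with all successors in $T$. Every EC is closed, and so is every union of closed sets. Let $\mathsf{exit}_f(T)$ be the maximum of $f(s,a)$ over Maximizer states $s\in T$ and actions with $\mathsf{Post}(s,a)\not\subseteq T$. It is $0$ if there is no such action. Define
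$$\mathcal Df(s)=\min\Bigl(f(s),\ \min_{T\ni s\text{ closed}}\mathsf{exit}_f(T)\Bigr),\qquad \Phi=\mathcal D\circ\mathcal B .$$
Both operators are monotone and continuous.

This is the deflating of [KKKW18], applied to all closed sets. A simplified form of the best-exit recursion of [AKW24] evaluates it, much as in a widest-path computation [PTHH20]. Let $m$ be the number of transitions.

**Lemma 6.1.** $\mathcal Df$ can be computed by forming the averages $f(s,a)$ and then only comparing and copying numbers, in $O(m\log m)$ operations.

*Proof.* Let $T_0$ be the largest closed set. While $T_j$ has a Maximizer exit, remove the state of one best exit, and let $T_{j+1}$ be the largest closed subset of the rest.

Given a nonempty closed set $T$, take the last $j$ with $T\subseteq T_j$. If $T_j$ has no Maximizer exit, then $\mathsf{exit}_f(T_j)=0$. Otherwise the removed state lies in $T$, and its action also leaves $T$. In both cases $\mathsf{exit}_f(T_j)\le\mathsf{exit}_f(T)$. So the chain $T_0\supset T_1\supset\cdots$ suffices, and prefix minima along it give $\mathcal Df$.

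To build the chain, count the staying actions of each Minimizer state and remove the state when its count reaches zero. Keep Maximizer's exits in a heap, discarding those of removed states. Each transition is inspected a constant number of times, and each action enters the heap at most once. ∎

**Lemma 6.2.** $\Phi V=V$, and $\Phi^k\hat1$ decreases to $V$.

*Proof.* Suppose $\mathcal Bf\le f$ and $T$ is closed. Let $f'$ be $f$ capped at $\mathsf{exit}_f(T)$ on $T$. Under $f'$, every staying action and every Maximizer exit is worth at most the cap, so $\mathcal Bf'\le f'$. This inequality is preserved by pointwise minima, and thus $\mathcal B\mathcal Df\le\mathcal Df$.

Since $V$ is the least such vector, $\mathcal DV=V$. It also follows that $\Phi^k\hat1$ decreases to a vector $f\ge V$ with $f=\mathcal D\mathcal Bf\le\mathcal Bf\le f$. Hence $\mathcal Bf=\mathcal Df=f$.

We finish by a maximal-difference argument, as in [KKKW18]. Suppose $\eta=\max(f-V)>0$. Let $X$ be the set where this maximum is attained. Let $T\subseteq X$ be the subset where $f$ takes its largest value $\theta>0$ on $X$.

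Consider $s\in T$ and an action with $f(s,a)\ge\theta$ and $V(s,a)\le V(s)$. The average of $f-V$ over its successors is at least $\eta$, so they all lie in $X$. The average of $f$ is at least $\theta$, so they all lie in $T$.

At a Minimizer state, a $V$-optimal action meets both conditions. Thus $T$ is closed. At a Maximizer state, every action meets the second condition, so every exit violates the first. Hence $\mathsf{exit}_f(T)<\theta$, contradicting $\mathcal Df=f$. ∎

### 6.2 Algorithm

*Two-line SVI* keeps an upper line $A_s$ and a lower line $C_s$ for each state, both initialized as in SVI. It starts with $l=d_u=0$ and $u=d_l=1$. Comparisons between lines are handled as in parametric search [Meg79]. Each iteration proceeds as follows.

1. Apply $\mathcal B$ and then the procedure of Lemma 6.1 to the lines $A$. Decide each comparison at $u$, breaking ties by the order just below $u$. Whenever two compared lines cross at a point $x<u$, set $d_u\gets\max(d_u,x)$.
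2. Apply $\mathcal B$ to the lines $C$. Decide each comparison at $l$, breaking ties by the order just above $l$. Whenever two compared lines cross at a point $x>l$, set $d_l\gets\min(d_l,x)$.
3. If all upper slopes are below $1$, update $u$ as in SVI, using the ratios of the lines $A$. Independently, do the same for $l$ and the lines $C$.
4. If $A_s(u)-C_s(l)<2\varepsilon$ for all $s$, stop and return the midpoints.

**Theorem 6.3.** On every SG and for every $\varepsilon>0$, two-line SVI stops with error at most $\varepsilon$. Each iteration takes $O(m\log m)$ arithmetic operations and comparisons. After $k$ iterations,
$$L_k(s)\le C_s(l)\le V(s)\le A_s(u)\le U_k(s).$$
This remains true if BVI deflates any family of ECs after each Bellman update, with all exits evaluated on that updated vector. On Markov chains, with all states regarded as Minimizer's, the algorithm coincides with SVI.

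*Proof.* **Invariant.** The interval $[d_u,u]$ only shrinks and never becomes empty. The outcome of every comparison made so far in step 1 holds, as a weak inequality, throughout this interval. The computation on lines is therefore a valid numerical computation for each $x$ in it. The same applies to step 2. Thus
$$A_s(x)=(\Phi^k\hat x)(s)\ \text{ for }x\in[d_u,u],\qquad C_s(x)=(\mathcal B^k\hat x)(s)\ \text{ for }x\in[l,d_l].\tag{6.1}$$

**Correctness.** Let $v=\max_{S^?}V$, attained at $s$. We show that step 3 preserves $v\le u$. This is clear if $v<d_u$. Otherwise, monotonicity, Lemma 6.2 and (6.1) give
$$v=(\Phi^kV)(s)\le(\Phi^k\hat v)(s)=A_s(v).$$
So $v$ is at most the ratio of $A_s$, and the new $u$ is at least $v$. Symmetrically, $l\le\min_{S^?}V$. Hence $\hat l\le V\le\hat u$, and (6.1) yields $C_s(l)\le V(s)\le A_s(u)$.

**Comparison and termination.** By (6.1) and monotonicity, $C_s(l)\ge L_k(s)$ and $A_s(u)\le(\Phi^k\hat1)(s)$. ECs are closed, so $U_{k+1}\ge\Phi U_k$, with or without deflating. Therefore $\Phi^k\hat1\le U_k$. Both $L_k$ and $\Phi^k\hat1$ converge to $V$, so the algorithm stops. The cost per iteration follows from Lemma 6.1.

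In a Markov chain there is no nonempty closed set, since every state of $S^?$ has a path to $\mathsf f$. No lines are compared, and both lines of each state equal $\ell^k_s$. ∎

## 7. Conclusion

Under the least-stay rule, SVI and BVI converge on the same MDP. With two players, sharing one line between the two bounds lets SVI wait for an arbitrary computation, on games that BVI solves in logarithmically many iterations. Best exits and delays do not remove the undecidability. Two lines per state restore termination and keep the geometric extrapolation.

Our reductions rely on exact cancellation, so they make no claim about floating-point implementations or typical benchmarks. We have not evaluated two-line SVI experimentally. It remains open whether termination of SVI has a decidable characterization on games where it is stable under small changes of the probabilities.

## References

- [AAOW15] S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. *Inf. Process. Lett.*, 2015.
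- [ACIT26] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612.
- [AKW24] M. Azeem, J. Křetínský, M. Weininger. Sound value iteration for simple stochastic games. arXiv:2411.11549, extended version. Conference version: arXiv:2509.14112.
- [BCC+14] T. Brázdil et al. Verification of Markov decision processes using learning algorithms. ATVA 2014.
- [BKN+19] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. ICALP 2019.
- [HM18] S. Haddad, B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theor. Comput. Sci.*, 2018.
- [KKKW18] E. Kelmendi, J. Krämer, J. Křetínský, M. Weininger. Value iteration for simple stochastic games: stopping criterion and learning algorithm. CAV 2018.
- [Meg79] N. Megiddo. Combinatorial optimization with rational objective functions. *Math. Oper. Res.*, 1979.
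- [OW14] J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.
- [PTHH20] K. Phalakarn, T. Takisaka, T. Haas, I. Hasuo. Widest paths and global propagation in bounded value iteration for stochastic games. CAV 2020.
- [QK18] T. Quatmann, J.-P. Katoen. Sound value iteration. CAV 2018.
- [SS95] H. T. Siegelmann, E. D. Sontag. On the computational power of neural nets. *J. Comput. Syst. Sci.*, 1995.
- [VW25] A. Varonka, K. Watanabe. On piecewise affine reachability with Bellman operators. MFCS 2025.
- [ZGL05] M. Zinkevich, A. Greenwald, M. L. Littman. Cyclic equilibria in Markov games. NIPS 2005.
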